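# Sharing Designs Is Nearly as Good as Sharing Data in Robust Collaborative Bayesian Optimization

Claude

*Autonomous unpublished manuscript*

**ABSTRACT**

Collaborative Bayesian optimization methods often exchange promising designs, withhold the responses, and aim to withstand misleading peers. We show that withholding the responses costs such methods little in the worst case. Consider a finite design space, Gaussian noise of variance $\sigma^2$, and $N$ agents, an unknown set of whom are adversarial. The others hold arbitrary objectives from a bounded class, such as the RKHS ball of any kernel. Suppose a method that sees all reported data uses $T$ experiments per agent and ensures that, for every design $x$, at most $m\ge1$ honest agents in expectation finish more than $\varepsilon$ below their own value at $x$. Then a protocol in which agents only vote for designs achieves the same with high probability, with $m$ inflated by an arbitrarily small fixed percentage, $\varepsilon$ increased by $\sigma/\sqrt T$, and $T$ multiplied by a polylogarithmic factor. The proof shows that robust collaboration is equivalent to a single-agent shortlisting problem. In general, the agents' local rule comes from a minimax argument and need not be computationally efficient. For Matérn kernels we give an explicit rule and determine the optimal budget up to logarithms for $m\le N/8$.

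**KEYWORDS:** Collaborative Bayesian optimization; Heterogeneity; Minimax optimality; Robustness

## 1. Introduction

Bayesian optimization (BO) searches for a good *design* by running costly experiments and observing noisy *responses*. When several laboratories or factories face related problems, they can divide this search. Two obstacles arise. An agent does not know which peers resemble it or can be trusted, and the peers may be unwilling to disclose their measurements.

Chen et al. (2025) addressed both obstacles with one idea. Agents circulate promising designs, and each recipient screens them against its own data. Their regret bound holds even when the borrowed designs are adversarial, and their experiments show gains that taper off as agents are added. The bound, however, does not improve with the number of agents. This leaves a basic question unanswered: how much of the attainable benefit of collaboration is lost when only designs are exchanged?

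One might expect the loss to be large. A coordinator with all the data can pool weak evidence, learn which agents are alike, and redirect everyone's experiments after each observation. We prove that, if the coordinator must also tolerate adversarial peers, these abilities save at most a polylogarithmic factor in the worst case. Our criterion is the quality of the final design, and agents count as similar when they share a good design.

**Contributions.** Under Gaussian noise, we obtain the following.

(a) *Algorithm:* We give a protocol in which agents submit shortlists of designs and a server counts votes for logarithmically many rounds.

(b) *Compatibility:* The server's procedure does not depend on the kernel or on the heterogeneity. The analysis covers every bounded function class on a finite design space, and extends by discretization to Hölder continuous kernels on a cube.

(c) *Theory:* With a suitable local rule, which we prove exists, the protocol matches every adversarially robust method that uses raw data, up to the losses stated in Theorem 1.

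(d) *The power of collaboration:* We determine the optimal budget for Matérn kernels up to logarithms, when at most an eighth of the agents may fall short. We also exhibit a kernel for which robust collaboration saves at most logarithmic factors.

## 2. Related Work

Federated BO began with the exchange of posterior samples (Dai, Low, and Jaillet 2020). Chen et al. (2025) exchange designs instead, and Chang et al. (2026) treat contextual problems. Wei, Li, and Wang (2026) ask what agents ought to exchange and propose distributions over the location of the optimum. They prove that the order of single-agent regret is preserved. These works do not compare their messages with the best possible use of the raw data.

Speedups are known in more specific models. For honest agents with a common objective, see Hillel et al. (2013) for finitely many arms and Pavlovic, Salgia, and Zhao (2024) for kernels. Vial, Shakkottai, and Srikant (2021) and Mitra et al. (2022) allow adversaries in finite-armed and linear bandits, again with a common objective.

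The closest algorithmic work concerns recommendation among unstructured objects. Awerbuch et al. (2005a) give guarantees for groups of users who like a common object. Awerbuch et al. (2005b) narrow a candidate set by counting votes in the presence of dishonest users, and Awerbuch and Kleinberg (2005) treat qualities that vary over time. Our criterion and our elimination scheme descend from this work. Our contribution is to prove that such a scheme is nearly optimal for every function class, including classes in which one experiment is informative about many designs.

The closest general theory is that of Chen and Rakhlin (2025). They bound the complexity of a single learner with contaminated observations from above and below, with a gap that depends on the logarithm of the size of the model class. Our setting has many learners with separate budgets, and our overhead does not depend on the size of the class.

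Our proof borrows two further ideas. Hiding a family of distributions under one dominating distribution is standard in list-decodable estimation (Charikar, Steinhardt, and Valiant 2017; Diakonikolas, Kane, and Stewart 2018) and is related to maximal leakage (Issa, Wagner, and Kamath 2020). Passing from Bayesian to worst-case exploration by minimax duality follows Lattimore and György (2021). The new step is to show that an adversary can hide *adaptive, multi-agent* experiments whenever a single agent cannot produce a useful shortlist.

## 3. Setup and Notation

There are $N$ agents and a design space $\mathcal X$. An unknown set $H\subseteq[N]$, fixed in advance, is *honest*. Each $n\in H$ has an objective $f_n$ in a known class $\mathcal F$, and no relation among these objectives is assumed. The remaining agents may collude and send anything. They may know all objectives and all past events, but not future noise or random choices.

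Each honest agent finishes with a design $\hat x_n$. For each $x\in\mathcal X$, fix a subclass $\mathcal F_x\subseteq\mathcal F$ of objectives for which $x$ serves as a benchmark. The default is $\mathcal F_x=\mathcal F$. Another choice is the set of objectives maximized at $x$. The number of agents that fall short of $x$ is

$$U_x(\varepsilon)=\big|\{n\in H:\ f_n\in\mathcal F_x,\ f_n(\hat x_n)<f_n(x)-\varepsilon\}\big|.$$

We compare against an unrestricted use of the data. A *planner with budget* $T\ge1$ repeatedly selects an agent and a design, and receives the response that the agent reports. It may randomize and use everything reported so far. After at most $T$ experiments per agent, it selects all the $\hat x_n$.

**Definition 1.** A planner is *$(m,\varepsilon)$-reliable* if $\mathbb E\,U_x(\varepsilon)\le m$ for every $x$, every $H$, all objectives $(f_n)_{n\in H}$, and all behavior of the other agents.

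To interpret this, take $\mathcal F_x=\mathcal F$ and any group of honest agents with a common $\Delta$-optimal design. In expectation, all but $m$ of them finish with optimality gap at most $\Delta+\varepsilon$, however much their objectives differ elsewhere. Some exceptions must be allowed, since an agent whose peers all have constant objectives is effectively alone.

Every communication protocol with this guarantee yields a reliable planner. The planner runs all the agents' programs itself, and reporting false responses is then one particular way of deviating from the protocol.

Finally, a *procedure* is a randomized, adaptive algorithm for one agent. It runs $T$ experiments and returns a *candidate* $\hat x\in\mathcal X$ and a *shortlist* $S\subseteq\mathcal X$.

## 4. Methodology

### 4.1. Collaboration by Sharing Shortlists

The server maintains a set $C$ of surviving designs and gives all agents the same number of votes. A design survives a round only if it receives somewhat more than the average share. An adversary can promote poor designs within its quota, but it cannot cancel an honest vote.

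Fix $\eta\in(0,1/10]$, $\delta\in(0,1)$ and $\tau>0$, and let $\sigma^2$ be the noise variance. For finite $\mathcal X$, define

$$\ell=1+\ln|\mathcal X|,\qquad \theta=\frac{\eta^3}{4\ell},\qquad s(C)=\Big\lceil\frac{\theta|C|}{4N}\Big\rceil,\qquad R=1+\Big\lfloor\frac{\ln|\mathcal X|}{\ln(1+\eta)}\Big\rfloor,$$

$$L=\Big\lceil\frac{8}{\eta^2\theta}\ln\frac{2R|\mathcal X|(N+1)}{\delta}\Big\rceil,\qquad T_\tau=\Big\lceil\frac{8\sigma^2}{\tau^2}\ln\frac{4NRL}{\delta}\Big\rceil .$$

**Algorithm 1: Collaborative BO by Voting**

1. Set $C=\mathcal X$.
2. While $C$ is nonempty:
   - The server announces $C$.
   - Each agent runs its local rule for $C$ independently $L$ times. It stores the $L$ candidates and submits the $L$ shortlists.
   - The server ignores any submission other than $L$ subsets of $C$ of size at most $s(C)$. Each appearance on a shortlist is one vote.
   - The server keeps the designs with at least $(1+\eta)NL\,s(C)/|C|$ votes.
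3. Each agent tests each stored candidate $T_\tau$ times and selects the one with the best average response.

No response or surrogate is transmitted. An agent learns from its peers only which designs survive.

### 4.2. Local Rules

An agent need not recognize a good design. It only has to match that design on its own, or vote for it more often than chance would.

**Definition 2.** An *$(\varepsilon,g)$-rule with budget $T$* assigns to each nonempty $C\subseteq\mathcal X$ a procedure with $S\subseteq C$ and $|S|\le s(C)$ such that, for every $x\in C$ and $f\in\mathcal F_x$,

$$\mathbb P_f\big(f(\hat x)\ge f(x)-\varepsilon\big)\ge\theta\qquad\text{or}\qquad \mathbb P_f(x\in S)\ge g\,\frac{s(C)}{|C|}.\tag{1}$$

A uniformly random shortlist has $g=1$. The definition involves only one agent, with no communication and no adversary. Experiments and candidates may lie outside $C$.

### 4.3. Illustration

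Suppose an objective has one good design, which a single experiment recognizes. Testing about $g\,s(C)$ random members of $C$ and listing the best one satisfies (1). If $g$ is slightly above $N/m$, then $m$ agents with the same good design give it more than the average share of votes. It therefore stays in $C$ while $C$ shrinks, until it is easy to find.

In general, our proof builds shortlists from the designs most likely, a posteriori, to be the benchmark. This has a familiar form under the constrained Gaussian processes of Chen et al. (2025). If the prior given benchmark $x$ is a stationary Gaussian process conditioned on $f(x)>\kappa$, then the likelihood of $x$ is proportional to $\mathbb P(f(x)>\kappa\mid\text{data})$. The shortlist thus consists of the designs with the highest probability of improvement. This interpretation is not used in the proofs.

### 4.4. Practical Guidance

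*Protecting individual agents.* An agent can add the output of any single-agent method to its stored candidates. When its final averages are accurate to $\tau/2$, it loses at most $\tau$ relative to that method.

*Continuous design spaces.* Suppose that rounding to a finite grid changes every $f\in\mathcal F$ by at most $\zeta$. Round a planner's experiments and outputs. By the chain rule for relative entropy and Pinsker's inequality, the law of its responses changes by at most $\zeta\sqrt{NT}/(2\sigma)$ in total variation. An $(m,\varepsilon)$-reliable planner therefore becomes

$$\big(m+N\zeta\sqrt{NT}/(2\sigma),\ \varepsilon+\zeta\big)\text{-reliable on the grid.}\tag{2}$$

For the reproducing kernel Hilbert space (RKHS) ball of a Hölder continuous kernel on $[0,1]^D$, a grid of size polynomial in $1/\zeta$ suffices. When $\mathcal F_x=\mathcal F$, each benchmark value is within $\zeta$ of one on the grid. Theorem 1 thus extends to the cube with polylogarithmic overhead, by taking $\zeta$ polynomially small.

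## 5. Theoretical Analysis

The results of this section use two assumptions. All proofs are in the Supplementary Materials.

**Assumption 1.** $\mathcal X$ is finite and $\mathcal F$ is a bounded subset of $\mathbb R^{\mathcal X}$, for example a ball in the RKHS of any kernel.

**Assumption 2.** An experiment by an honest agent $n$ at design $a$ returns $f_n(a)$ plus independent $\mathcal N(0,\sigma^2)$ noise, with $\sigma>0$ known.

**Theorem 1 (Near-Optimality of Design Sharing).** *Suppose an $(m,\varepsilon)$-reliable planner with budget $T$ exists, where $m\ge1$. Then there is a local rule with which Algorithm 1 uses at most $R$ rounds and $RL(T+T_\tau)$ experiments per agent, and has the following guarantee. For every honest set, all objectives and every adversary, with probability at least $1-\delta$,*

$$U_x(\varepsilon+\tau)\le(1+7\eta)\,m\qquad\text{for all }x\in\mathcal X .$$

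Here $R=O(\ell/\eta)$ and $RL=O\big(\eta^{-6}\ell^2\ln(N|\mathcal X|/(\eta\delta))\big)$, with absolute constants. For fixed $\eta$ and $\tau=\sigma/\sqrt T$, the budget is $T\cdot\mathrm{polylog}(N|\mathcal X|/\delta)$. The overhead does not involve the kernel or its information gain.

The proof has two directions. The first turns a local rule into a collaborative guarantee.

**Theorem 2 (Guarantee for Voting).** *Suppose each honest agent $n$ uses an $(\varepsilon_n,g_n)$-rule. Algorithm 1 stops within $R$ rounds. With probability at least $1-\delta$, for every $x$,*

$$\sum_{n\in H:\ f_n\in\mathcal F_x,\ f_n(\hat x_n)<f_n(x)-\varepsilon_n-\tau} g_n\ <\ \frac{1+\eta}{1-\eta}\,N .$$

*The same holds if each agent has its own class and subclasses.*

The main difficulty is the other direction, since a planner may extract information in ways that look nothing like voting. We show that, if a single agent cannot shortlist well, adversaries can make the reports of the whole population nearly independent of the benchmark.

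**Theorem 3 (Masking).** *Let $A\subseteq\mathcal X$ have $k$ elements, let $1\le s\le k$ be an integer, and let $\alpha\in[1/N,1]$. For each $x\in A$, let $\pi_x$ be a prior on $\mathcal F_x$. Draw $x$ uniformly from $A$ and then $f\sim\pi_x$. Suppose every procedure with budget $T$ and $|S|\le s$ satisfies*

$$\mathbb P(x\in S)\le\frac{s}{\alpha k}\qquad\text{and}\qquad\mathbb P\big(f(\hat x)\ge f(x)-\varepsilon\big)\le w .$$

*Then every $(m,\varepsilon)$-reliable planner with budget $T$ has*

$$m\ \ge\ \alpha N\Big(1-w-\sqrt{2N(s-1)/k}\Big).$$

The two thresholds agree. A fraction $\alpha$ of the agents can keep a design alive if their shortlists beat chance by a little more than $1/\alpha$, and they can be masked if no shortlist beats chance by more than $1/\alpha$. A minimax argument then removes the priors.

**Theorem 4 (From Planners to Local Rules).** *If an $(m,\varepsilon)$-reliable planner with budget $T$ exists and $m\ge1$, then an $\big(\varepsilon,(1-\eta)^3N/m\big)$-rule with the same budget exists.*

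Theorems 2 and 4 characterize robust collaboration. Up to the stated losses, $(m,\varepsilon)$-reliability is attainable if and only if one agent can satisfy (1) with $g\approx N/m$. Moreover, $m$ need not be chosen in advance.

**Corollary 5 (All Group Sizes at Once).** *Let $\varepsilon^*(m)$ be the infimum of the $\varepsilon\ge0$ for which an $(m,\varepsilon)$-reliable planner with budget $T$ exists. Running $O(\eta^{-1}\ln(2N))$ copies of Algorithm 1 with suitable rules, and pooling their candidates, gives with probability at least $1-\delta$*

$$U_x\big(\varepsilon^*(m)+2\tau\big)\le(1+9\eta)\,m\qquad\text{for all }x\in\mathcal X\text{ and all }m\in[1,N].$$

## 6. The Power of Collaboration

The characterization reduces questions about collaboration to single-agent calculations. We give two, both under Assumption 2 and with $\mathcal F_x=\mathcal F$.

**Theorem 6 (Matérn Kernels).** *Let $\mathcal F$ be the ball of radius $B$ in the RKHS of a Matérn-$\nu$ kernel on $[0,1]^D$, with the kernel, $B$ and $\sigma$ fixed. For $1\le m\le N/8$ and all sufficiently small $\varepsilon$, the least budget of an $(m,\varepsilon)$-reliable planner is*

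$$\frac1{\varepsilon^2}\,\min\Big\{\varepsilon^{-D/\nu},\ \frac{N+\varepsilon^{-D/\nu}}{m}\Big\}$$

*up to factors polylogarithmic in $N/\varepsilon$. It is attained by voting on the cells of a grid, with an explicit rule whose shortlists contain one cell. The lower bound holds even if all honest agents have the same objective.*

The first term is the single-agent budget (see Scarlett, Bogunovic, and Cevher 2017 for that lower bound). Collaboration divides it by $m$ as long as $N\le\varepsilon^{-D/\nu}$. Beyond that point, only the fraction $m/N$ matters. This is a worst-case counterpart of the diminishing returns observed by Chen et al. (2025), and a kernel analogue of the bounds of Awerbuch et al. (2005a, 2005b).

Such gains are not available for every kernel.

**Proposition 7 (A Kernel Without Speedup).** *Let $\mathcal X$ be a set of unit vectors in $\mathbb R^d$ and $\mathcal F$ the unit RKHS ball of the linear kernel. Take $\sigma=1$, $\varepsilon=1/2$, $N\ge8$ and $m=N/8$.*

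*(a) If $\mathcal X$ is the standard basis, budget $(1+d/N)\,\mathrm{polylog}(Nd)$ suffices for reliability.*

*(b) For some $\mathcal X$ with at most $100Nd$ elements, every reliable planner needs budget $\Omega(d/\ln^2(Nd))$. Yet a lone agent finds an $\varepsilon$-optimal design with probability at least $7/8$ using $O(d\ln(Nd))$ nonadaptive experiments.*

In (b), $N$ honest agents known to have the same objective could divide those experiments among themselves. Voting cannot match this, because it is automatically robust. The comparison in Theorem 1 must therefore be restricted to methods that face the same uncertainty about their peers.

## 7. Conclusion

When agents share only a good design and some peers may be adversarial, voting for designs is nearly as effective in the worst case as any use of the raw data. In this setting, learning the structure of the heterogeneity or tracking reputations can save at most polylogarithmic factors.

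The general local rule is not claimed to be efficient, its shortlists can be long on fine grids, and we have not optimized the overhead. Withholding responses is also not a formal privacy guarantee. Finally, our results concern final designs, and we leave open whether a similar theorem holds for cumulative regret.

## Supplementary Materials

### S1. Proof of Theorem 2

Write $\bar v=NL\,s(C)/|C|$, so that $\bar v\ge\theta L/4$. At most $\bar v|C|$ votes are counted in a round, so at most $|C|/(1+\eta)$ designs survive. Hence $C$ is empty after at most $R$ rounds.

Fix a round, condition on the past, and fix $x\in C$. Let $W$ be the set of honest agents with $f_n\in\mathcal F_x$ for which the first alternative of (1) fails. This set is determined by the past. Consider two bad events.

*Event 1: some honest agent outside $W$ with $f_n\in\mathcal F_x$ obtains no candidate of value at least $f_n(x)-\varepsilon_n$ in this round.* Its probability is at most $Ne^{-\theta L}$.

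*Event 2: $\sum_{n\in W}g_n\ge N(1+\eta)/(1-\eta)$ and $x$ is eliminated in this round.* The votes of $W$ for $x$ are independent Bernoulli variables. Under the stated inequality, their sum has mean $\mu\ge\bar v(1+\eta)/(1-\eta)$. Elimination requires this sum to be below $(1+\eta)\bar v\le(1-\eta)\mu$, whatever the other agents do. By the Chernoff bound, the probability is at most $e^{-\eta^2\mu/2}\le e^{-\eta^2\theta L/8}$.

By the choice of $L$, with probability at least $1-\delta/2$ neither event occurs for any round or design. By the Gaussian tail bound, with probability at least $1-\delta/2$ all averages computed by honest agents in Step 3 are accurate to $\tau/2$.

Assume both conclusions hold, and consider the round in which $x$ is eliminated. In that round $\sum_{W}g_n<N(1+\eta)/(1-\eta)$. Every other honest agent with $f_n\in\mathcal F_x$ stores a candidate of value at least $f_n(x)-\varepsilon_n$, and loses at most $\tau$ in Step 3. The argument never requires two agents to have the same class. ∎

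### S2. An Envelope Lemma

A *history* is a sequence $h=(a_1,y_1,\dots,a_T,y_T)$. A *responder* is a measurable function

$$e(h)=\prod_{t=1}^T e_t(y_t\mid a_1,y_1,\dots,a_t)$$

whose $t$th factor is a probability density in $y_t$. It describes a way of answering experiments one at a time. An objective $f$ defines the responder $p_f(h)=\prod_t\varphi_\sigma(y_t-f(a_t))$, where $\varphi_\sigma$ is the noise density. A mixture of the $p_f$ is also a responder, whose factors are ratios of successive marginals.

A procedure $\rho$ is deterministic given a random seed $\omega$. Thus $\omega$ and $y\in\mathbb R^T$ determine its history and outputs. For a nonnegative function $u$ of these, write

$$\rho[u]=\mathbb E_\omega\int_{\mathbb R^T}u\,dy .$$

Then $\rho[e\,u]$ is the expectation of $u$ when $\rho$ is answered by $e$. In particular, $\rho[e]=1$.

**Lemma 8.** *Let $u\ge0$ be a measurable function of the history, bounded above by a finite sum of responders.*

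*(i) If $u>0$ everywhere and $\rho[u]\le1$ for all $\rho$, then $u\le e$ for some responder $e$.*

*(ii) If $\rho[u]\ge\gamma\ge0$ for all $\rho$, then $u\ge\gamma e$ for some responder $e$.*

*Proof.* Set $V_T=u$. For $t=T,\dots,1$ and a history $h'$ of length $t-1$, define

$$I_t(h',a)=\int V_t(h',a,y)\,dy,\qquad e_t(y\mid h',a)=\frac{V_t(h',a,y)}{I_t(h',a)} .$$

Let $V_{t-1}(h')$ be $\max_aI_t(h',a)$ in case (i) and $\min_aI_t(h',a)$ in case (ii). The upper bound on $u$ makes all these integrals finite. In case (i) they are positive. In case (ii), use $\varphi_\sigma$ for $e_t$ wherever $I_t=0$.

In case (i), $V_t\le e_tV_{t-1}$, so $u\le V_0e$. In case (ii), $V_t\ge e_tV_{t-1}$, so $u\ge V_0e$. In both cases $V_0=\rho[u]$ for the procedure that always selects the optimizing design. Hence $V_0\le1$ in (i) and $V_0\ge\gamma$ in (ii). ∎

### S3. Proof of Theorem 3

Let $p_x=\int p_f\,\pi_x(df)$, which is a positive responder.

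**Step 1: A reference responder.** Let $\lambda(h)$ be the average of the $s$ largest of the numbers $\alpha p_x(h)$, $x\in A$. Take any procedure $\rho$, and replace its shortlist by these $s$ designs. Then

$$\mathbb P(x\in S)=\frac1k\,\rho\Big[\sum_{x\in S}p_x\Big]=\frac{s}{\alpha k}\,\rho[\lambda].$$

The hypothesis gives $\rho[\lambda]\le1$ for every $\rho$. By Lemma 8(i), there is a responder $q\ge\lambda>0$.

Suppose that exactly $j\ge1$ of the numbers $\alpha p_x(h)$ exceed $\lambda(h)$. They are among the $s$ largest, so their total excess over $\lambda(h)$ is at most $(s-j)\lambda(h)$. If none exceeds $\lambda(h)$, the excess is zero. Consequently,

$$\sum_{x\in A}(\alpha p_x-q)_+\le(s-1)\,q .\tag{3}$$

**Step 2: The adversary.** For every $\rho$, we have $\rho[(q-\alpha p_x)_+]\ge1-\alpha$. By Lemma 8(ii), there is a responder $b_x$ with $(1-\alpha)b_x\le(q-\alpha p_x)_+$. The mixture $\bar p_x=\alpha p_x+(1-\alpha)b_x$ therefore satisfies $\bar p_x\le\max\{\alpha p_x,q\}$. Since $\rho[\bar p_x]=\rho[q]=1$, it follows from (3) that

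$$\sum_{x\in A}\rho[(q-\bar p_x)_+]=\sum_{x\in A}\rho[(\bar p_x-q)_+]\le s-1\qquad\text{for every }\rho.\tag{4}$$

Construct a random instance as follows. Draw $x$ uniformly from $A$. Given $x$, treat the agents independently. With probability $\alpha$, an agent is honest and has $f_n\sim\pi_x$. Otherwise it reports responses generated by $b_x$.

Let $Y$ count the honest agents with $f_n(\hat x_n)\ge f_n(x)-\varepsilon$. Applying reliability conditionally on the instance gives

$$\mathbb E\,Y\ge\alpha N-m.\tag{5}$$

**Step 3: Comparison with a single agent.** We may assume that the planner requests exactly $T$ experiments from each agent. Its seed and the array $y\in\mathbb R^{NT}$ of reports determine all histories $h_n$ and outputs $\hat x_n$. Let $\langle\cdot\rangle$ denote integration over $y$ followed by expectation over the seed.

If the agents answer independently by responders $e^{(1)},\dots,e^{(N)}$, the chain rule shows that, given the seed, $y$ has density $\prod_ne^{(n)}(h_n)$. In our instance, its density given the seed and $x$ is therefore $\prod_n\bar p_x(h_n)$.

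Define a single-agent procedure $\rho_n$ that simulates the planner. It actually performs the experiments requested of agent $n$, answers for each other agent using an independent copy of $q$, and returns $\hat x_n$. Because $q$ does not depend on $x$, neither does $\rho_n$. For every $u\ge0$,

$$\Big\langle u(h_n,\hat x_n)\prod_{n'\ne n}q(h_{n'})\Big\rangle=\rho_n[u],\tag{6}$$

since both sides equal the expectation of $u(h_n,\hat x_n)/q(h_n)$ when all agents answer by $q$.

Introduce the weight

$$G=\prod_n\min\{1,\ q(h_n)/\bar p_x(h_n)\}\in[0,1].$$

Expanding the difference of products one factor at a time and using (6),

$$\mathbb E[1-G\mid x]=\Big\langle\prod_nq(h_n)-\prod_n\min\{\bar p_x,q\}(h_n)\Big\rangle\le\sum_n\rho_n[(q-\bar p_x)_+].$$

Averaging over $x$ and applying (4) yields

$$\mathbb E[1-G]\le N(s-1)/k.\tag{7}$$

**Step 4: Counting successful agents.** Let $E_n$ be the event that agent $n$ is counted in $Y$. Since $G\prod_{n'\neq n}\bar p_x(h_{n'})\le\prod_{n'\neq n}q(h_{n'})$, identity (6) gives

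$$\mathbb E[G\mathbf 1_{E_n}\mid x]\le\alpha\int\rho_n\big[p_f\,\mathbf 1\{f(\hat x_n)\ge f(x)-\varepsilon\}\big]\,\pi_x(df).$$

By hypothesis, the average of the right side over $x$ is at most $\alpha w$. Hence $\mathbb E[GY]\le\alpha Nw$.

Next, $Y\le|H|$ and $\mathbb E|H|^2\le\alpha N+(\alpha N)^2\le2(\alpha N)^2$. The Cauchy–Schwarz inequality, the bound $(1-G)^2\le1-G$ and (7) give

$$\mathbb E[(1-G)Y]\le\alpha N\sqrt{2N(s-1)/k}.$$

Adding the two bounds and comparing with (5) proves the theorem. ∎

### S4. Proof of Theorem 4

Put $\alpha=m/((1-\eta)N)\ge1/N$. If $\alpha>1$, the required $g$ is below one, and a random shortlist suffices. Assume $\alpha\le1$.

Fix $C$, and write $c=|C|$ and $s=s(C)$. Consider procedures with $S\subseteq C$ and $|S|\le s$. For a pair $(f,x)$ with $x\in C$ and $f\in\mathcal F_x$, define the payoff

$$\Phi(\rho;f,x)=\frac{2\ell}{\eta^2}\,\mathbb P_f\big(f(\hat x)\ge f(x)-\varepsilon\big)+\frac{\alpha c}{(1-\eta)s}\,\mathbb P_f(x\in S).$$

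If there are no such pairs, there is nothing to prove.

**Step 1: Every finitely supported prior $\Pi$ on pairs has $\sup_\rho\mathbb E_\Pi\Phi\ge1$.**

Order the designs of $C$ by their marginal probabilities $\beta_1\ge\beta_2\ge\cdots$. Those with $\beta_i<(1-\eta)/c$ carry mass at most $1-\eta$, so the others carry mass at least $\eta$. Because $\sum_{i\le c}1/i\le\ell$, some index $k$ satisfies

$$\beta_k\ge(1-\eta)/c\qquad\text{and}\qquad k\beta_k\ge\eta/\ell.\tag{8}$$

Let $A$ consist of the first $k$ designs, and put $\pi_x=\Pi(\cdot\mid x)$. Let $\Pi_A$ draw $x$ uniformly from $A$ and then $f\sim\pi_x$. As measures, $\Pi\ge k\beta_k\Pi_A$. Set

$$s'=\min\big\{s,\ 1+\lfloor\eta^2k/(8N)\rfloor\big\}\le k.$$

*Case 1: some procedure with $|S|\le s'$ has $\mathbb P_{\Pi_A}(x\in S)>s'/(\alpha k)$.* We may take $S\subseteq A$. Then $\mathbb P_\Pi(x\in S)\ge\beta_ks'/\alpha$.

If $s'=s$, then (8) gives $\beta_ks'\ge(1-\eta)s/c$. If $s'<s$, then $s\ge2$, so $s\le\theta c/(2N)$. In that case $s'\ge\eta^2k/(8N)$, and (8) gives

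$$\beta_ks'\ge\frac{\eta^3}{8N\ell}=\frac{\theta}{2N}\ge\frac sc .$$

Either way, the second term of $\Phi$ has expectation at least one.

*Case 2: there is no such procedure.* Let $w$ be the supremum over procedures of $\mathbb P_{\Pi_A}(f(\hat x)\ge f(x)-\varepsilon)$. Theorem 3, applied with $s'$, gives $1-\eta\ge1-w-\eta/2$. Thus $w\ge\eta/2$. By (8), the corresponding supremum under $\Pi$ is at least $\eta^2/(2\ell)$. The supremum of the expected first term of $\Phi$ is therefore at least one.

**Step 2: One procedure works for all pairs.**

By Assumption 1, for any $\zeta>0$ the pairs can be divided into finitely many groups with the following property. Within a group, the design $x$ and the set $\{a:f(a)\ge f(x)-\varepsilon\}$ are constant, and any two objectives differ by at most $\zeta$ everywhere.

For two pairs in one group, the output laws of any procedure differ by at most $\zeta\sqrt T/(2\sigma)$ in total variation. Choose $\zeta$ so small that their payoffs differ by at most $\eta/4$, uniformly over procedures.

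Select one representative per group. The vectors of payoffs at the representatives form a convex set, because procedures can be mixed at random. Suppose this set missed the open orthant in which all coordinates exceed $1-\eta/4$. A separating hyperplane would then give a prior on the representatives under which every procedure has expected payoff at most $1-\eta/4$. This contradicts Step 1. Hence some procedure has $\Phi\ge1-\eta/2$ at every pair.

If the first alternative of (1) fails for this procedure at $(f,x)$, the first term of $\Phi$ is below $2\ell\theta/\eta^2=\eta/2$. The second term is then at least $1-\eta$, so

$$\mathbb P_f(x\in S)\ge\frac{(1-\eta)^2s}{\alpha c}=(1-\eta)^3\,\frac Nm\cdot\frac sc .\qquad∎$$

### S5. Proofs of Theorem 1 and Corollary 5

Use the rule of Theorem 4 in Theorem 2. With probability at least $1-\delta$, every $x$ has $U_x(\varepsilon+\tau)<m(1+\eta)/(1-\eta)^4$. The function $(1+\eta)/(1-\eta)^4$ is convex, equals $1$ at $0$, and is below $1.7$ at $1/10$. It is therefore at most $1+7\eta$ on this interval. Each agent runs its rule at most $RL$ times and retests at most $RL$ candidates. This proves Theorem 1.

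For the corollary, run one copy for each $m_i=(1+\eta)^i$, $0\le i\le\lceil\ln N/\ln(1+\eta)\rceil$, with tolerance $\varepsilon^*(m_i)+\tau$. Divide $\delta$ equally among the copies, and let Step 3 select among all stored candidates. Every $m\in[1,N]$ has some $m_i\in[m,(1+\eta)m]$. The claim follows from $\varepsilon^*(m_i)\le\varepsilon^*(m)$ and $(1+7\eta)(1+\eta)\le1+9\eta$. ∎

### S6. Proof of Theorem 6

Constants may depend on the kernel, $D$, $B$ and $\sigma$.

**Estimation in one cell.** Divide the cube into $J=j^D$ cells of side $1/j$. In each cell, use tensor Lagrange interpolation at $(\lceil\nu\rceil+1)^D$ equally spaced nodes. The absolute values of its weights have a bounded sum. By Taylor's theorem, its error on $x\mapsto e^{i\xi\cdot x}$ is $O(\min\{1,(|\xi|/j)^{\lceil\nu\rceil+1}\})$.

The squared RKHS norm of the error functional at a point is the integral of this squared error against the Matérn spectral density, which is $O(|\xi|^{-2\nu-D})$. That integral is $O(j^{-2\nu})$. The interpolation error on $\mathcal F$ is thus $O(j^{-\nu})$.

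Choose $j\asymp\varepsilon^{-1/\nu}$ so that this error is at most $\varepsilon/8$. Averaging $O(\varepsilon^{-2}\ln(2J))$ responses at each node then estimates $f$ throughout the cell to within $\varepsilon/4$, with failure probability at most $1/(4J)$.

**The rule.** The proof of Theorem 2 uses $x$ only as a label with a benchmark value. We may therefore vote on cells $z$, with $f(z)$ the maximum of $f$ over the closed cell and with $J$ in place of $|\mathcal X|$.

Take $\eta=1/10$ and $g=2N/m$. Given a set $C$ of $c$ cells, sample $M=\min\{c,\lceil2g\,s(C)\rceil\}$ of them uniformly without replacement, and estimate $f$ on each. Return the design with the highest estimate, and shortlist its cell. Given the sample, all estimates are accurate with probability at least $3/4$.

To verify (1), fix $z\in C$. If $M=c$, the first alternative holds. Otherwise call a cell $z'\in C\setminus\{z\}$ a *rival* if $f(z')\ge f(z)-\varepsilon/2$. If a rival is sampled and the estimates are accurate, then $f(\hat x)\ge f(z)-\varepsilon$. So if the first alternative fails, a rival is sampled with probability at most $4\theta/3\le1/3$. Conditioning on $z$ being sampled cannot increase this probability.

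If $z$ is sampled, no rival is sampled, and the estimates are accurate, then $z$ is shortlisted. Hence

$$\mathbb P_f(z\in S)\ge\frac Mc\cdot\frac23\cdot\frac34\ge g\,\frac{s(C)}c .$$

Theorem 2 with $\tau=\varepsilon$ and $\delta=1/(4N)$ now gives $\mathbb E\,U_x(2\varepsilon)\le11m/18+1/4\le m$ for every design $x$. Also $M\le\min\{J,\,1+4(N+J)/m\}$. Replacing $\varepsilon$ by $\varepsilon/2$ proves the upper bound.

**Lower bound.** The RKHS norm is equivalent to the Sobolev norm of order $\nu+D/2$. A fixed smooth bump, rescaled to width $1/j$ and height $2\varepsilon$, therefore has norm $O(\varepsilon j^\nu)$. Thus $\mathcal F$ contains $k\asymp\varepsilon^{-D/\nu}$ functions $f_x$, $x\in A$, with disjoint supports and $0\le f_x\le f_x(x)=2\varepsilon$. For small $\varepsilon$, we have $k\ge10$.

By (2), an $(m,\varepsilon)$-reliable planner gives an $(m+0.1,\,3\varepsilon/2)$-reliable planner on a finite grid containing $A$.

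Put $\Lambda=4T\varepsilon^2/\sigma^2$. For any procedure, let $\mathbb P_x$ and $\mathbb P_0$ be its laws under $f_x$ and the zero function. Disjointness of the supports gives $\sum_x\mathrm{KL}(\mathbb P_0\|\mathbb P_x)\le\Lambda/2$. Since relative entropy dominates squared Hellinger distance, every event $E$ satisfies $\mathbb P_x(E)\le2\mathbb P_0(E)+2\,\mathrm{KL}(\mathbb P_0\|\mathbb P_x)$. Hence, whenever $|S|\le s$,

$$\sum_{x\in A}\mathbb P_x(x\in S)\le2s+\Lambda.\tag{9}$$

Suppose that $\Lambda\le\frac1{200}\min\{k,\ \max(N,k)/m\}$. Take $\alpha=2m/N\le1/4$ and $s=\lceil2\alpha\Lambda\rceil\le k$, and let $\pi_x$ be the point mass at $f_x$. We check the quantities in Theorem 3.

- The right side of (9) is at most $s/\alpha$.
- A design within $3\varepsilon/2$ of optimal lies in the support of $f_x$, and so identifies $x$. By (9) with a shortlist of size one, we may take $w=(2+\Lambda)/k\le0.205$.
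- If $N\ge k$, then $s=1$. Otherwise $N(s-1)/k\le4m\Lambda/k\le1/50$.

Theorem 3 gives $m+0.1\ge2m(1-0.205-0.2)=1.19\,m$, which is false for $m\ge1$. So $\Lambda$ exceeds the supposed bound, as required. ∎

### S7. Proof of Proposition 7

Part (a) follows from the rule in S6, with the $d$ designs as cells.

For the lone agent in (b), sample from a G-optimal design (Kiefer and Wolfowitz 1960). Each experiment gives an unbiased estimate of every $f(x)$ with variance at most $2d$. The median of means and a union bound give the stated budget.

For the lower bound, suppose that $1\le T\le c_0d/\ln^2(Nd)$, where $c_0$ is a small absolute constant. If this range is empty, there is nothing to prove. Put $k=100Nd$ and $\mu=2\sqrt{\ln k/d}<1/2$. Hoeffding's inequality for random sign vectors shows that there are $k$ unit vectors whose pairwise inner products are at most $\mu$ in absolute value. Let these form $\mathcal X=A$, and let $\pi_x$ be the point mass at $f_x(a)=x^\top a$. The only $\varepsilon$-optimal design for $f_x$ is $x$.

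Fix a procedure with $|S|\le s=2d$. Let $E_x$ be the event that $x$ is tested or shortlisted. Let $\tilde{\mathbb P}_x$ be the law when the value of $f_x$ at $x$ is replaced by zero. The two laws agree on histories that never test $x$, so $\mathbb P_x(E_x)=\tilde{\mathbb P}_x(E_x)$.

Let $Z=d\tilde{\mathbb P}_x/d\mathbb P_0$. All means under $\tilde{\mathbb P}_x$ are at most $\mu$ in absolute value, so the Gaussian exponential martingale gives $\tilde{\mathbb E}_xZ^u\le\exp(u(u+1)T\mu^2/2)$ for $u>0$. Take $u=2\log_2(50N)$. For small $c_0$ we have $(u+1)T\mu^2\le\ln2$. Markov's inequality then gives $\tilde{\mathbb P}_x(Z>2)\le2^{-u/2}=1/(50N)$. Since $T\le d$,

$$\sum_x\mathbb P_x(x\in S)\le2\sum_x\mathbb P_0(E_x)+\frac{k}{50N}\le2(s+T)+2d\le4s .$$

Applying this to $S=\{\hat x\}$ shows that we may take $w=4s/k\le0.01$. Theorem 3 with $\alpha=1/4$ now gives $m\ge(N/4)(1-0.01-0.2)>N/8$, a contradiction. ∎
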